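# Truth, Noise, and the Planner Gain

Claude

*Autonomous unpublished manuscript*

### A Short Proof That Copying Raises the Value of Coordinated Search

## Abstract

In the shared-discovery benchmark of Nakajima (2026a), $N$ searchers look for a target hidden uniformly in one of $M$ boxes. Their clues have accuracy $p$ and symmetric errors, and each searcher independently copies a common cue with probability $c$. The monotone planner-gain theorem says that the advantage of an optimal $N$-box planner over private clue-following rises strictly with $c$. We give a short, self-contained proof for $2\le N\le M$ and $1/M\le p<1$. We write each source as either the truth or pure noise. An optimal planner then fails only when every source in use is noise, and on that event it can do no better than blind search. No likelihood or posterior has to be computed. The argument also gives the planner's value in closed form.

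## 1. Introduction

Searchers who copy one another open the same boxes. A planner can move the duplicated attempts elsewhere, so copying should make a planner more useful. But copying also leaves the planner with less evidence. Both protocols deteriorate, and the question is which deteriorates faster.

Nakajima (2026a, Theorem 2) proves that private search does. With sixteen boxes, eight searchers, and accuracy $0.20$, the planner's advantage grows from $0.0272$ under independence to $0.3733$ under full copying. This is the main new theorem of that paper. Its other theorem, the price-of-anarchy bound $2-1/N$, is credited there to Gairing (2009) and is not our subject.

The original proof, the only earlier one we know, goes through the planner's inference problem. It expands the likelihood as a mixture over the hidden cue and the number of copiers. A three-case comparison of the terms shows that reported boxes rank at least as high as unreported ones. This expresses the gain as the expectation of a ratio of random occupancy counts. That expectation is then handled by coupling report profiles with different numbers of copiers and differentiating a binomial average.

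We avoid the inference problem by changing how the clues are generated. Instead of calling a clue right or wrong, we call it *truth* or *noise*, where noise is uniform over all boxes, the target included. A clue known to be wrong still says something about the target, while a clue known to be noise says nothing. One event then gives both the optimal rule and its value. Given the number of sources in use, the gain is a product of two visibly monotone factors.

The truth-or-noise representation is classical (see, for example, Lewis and Sappington, 1994). The model, the theorem, and the effective channel count are Nakajima's. Our contribution is the proof in Section 3 and the formula for the planner's value in Section 4.

## 2. The common-cue benchmark

The target $\theta$ is uniform on $\{1,\dots,M\}$. Given $\theta$, the sources $Z_0,Z_1,\dots,Z_N$ are independent. Each names $\theta$ with probability $p$ and each other box with probability
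$$
q=\frac{1-p}{M-1}.
$$
Searcher $i\in\{1,\dots,N\}$ reports the common cue, $X_i=Z_0$, with probability $c$, and otherwise reports $X_i=Z_i$. The copying decisions are independent of one another, of the target, and of the sources.

**Private report-following.** The searchers open the reported set $R=\{X_1,\dots,X_N\}$. Their discovery probability is $G_{\mathrm{private}}(c)=\mathbb P(\theta\in R)$.

**Planner portfolio.** A planner sees the reports and opens at most $N$ boxes. Let $V_N(c)$ be the largest discovery probability of any such rule. The planner gain is
$$
\Delta(c)=V_N(c)-G_{\mathrm{private}}(c).
$$

**Effective channels.** If $K$ searchers copy, the number of sources in use is
$$
n=\min\{N,\;N-K+1\}\in\{1,\dots,N\}.
\tag{1}
$$

## 3. The planner gain

**Theorem 1 (Monotone planner gain; Nakajima).** *Let $2\le N\le M$ and $1/M\le p<1$. Then $\Delta$ is strictly increasing on $[0,1]$, and $\Delta(1)=(N-1)q$.*

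*Proof.* Put $\rho=Mq\in(0,1]$. Generate each source by a separate coin toss. With probability $1-\rho$ it equals $\theta$. With probability $\rho$ it is *noise*, a fresh uniform draw from all $M$ boxes. The coins, draws, copying decisions, and target are mutually independent. Each false box is named with probability $\rho/M=q$, so this is the model of Section 2.

Let $B$ be the event that all $n$ sources in use are noise, so that $\mathbb P(B\mid n)=\rho^n$. Given $B$, the target is uniform and independent of the reports. Every planner therefore misses with probability at least $(1-N/M)\,\mathbb P(B)$. Outside $B$ we have $\theta\in R$, so a planner who extends $R$ to exactly $N$ boxes attains this bound. Thus
$$
1-V_N(c)=\Bigl(1-\frac NM\Bigr)\,\mathbb E[\rho^n].
\tag{2}
$$
Given $n$, private search misses with probability $(1-p)^n=\rho^n(1-1/M)^n$. Subtracting,
$$
\Delta(c)=\mathbb E[g(n)],
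\qquad
g(k)=\rho^k\left[\Bigl(1-\frac1M\Bigr)^k-\Bigl(1-\frac NM\Bigr)\right].
\tag{3}
$$
For $1\le k\le N$ the bracket is strictly decreasing, and it is nonnegative because $(1-1/M)^k\ge1-k/M$. The factor $\rho^k$ is positive and nonincreasing. Hence $g(1)>\dots>g(N)$.

Let searcher $i$ copy when $U_i\le c$, where the $U_i$ are independent and uniform on $[0,1]$. By (1), raising $c$ to $c'>c$ never raises $n$. With probability $(c'-c)^N>0$ all the $U_i$ lie in $(c,c']$, and $n$ falls from $N$ to $1$. So $\Delta(c')>\Delta(c)$. Finally, $\Delta(1)=g(1)=\rho(N-1)/M=(N-1)q$. $\square$

*Remark 1 (Range of parameters).* The original statement assumes $p>1/M$ and asserts monotonicity on $(0,1)$. It leaves $p<1$ implicit: its proof uses the ratio $p/q$, and at $p=1$ both protocols always succeed, so $\Delta\equiv0$. Theorem 1 therefore has the full strength of the original. It also covers uninformative clues, $p=1/M$.

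## 4. The planner's value in closed form

The proof is complete, and this section records a by-product. Nakajima (2026a) computes the sixteen-box planner values by enumerating $67$ classes of report counts. Equation (2) replaces that enumeration with a formula.

**Proposition 1 (Exact planner value).** *Under the assumptions of Theorem 1, with $\rho=Mq$,*
$$
V_N(c)=1-\Bigl(1-\frac NM\Bigr)
\Bigl\{\rho\,\bigl[c+(1-c)\rho\bigr]^N+(1-\rho)\bigl[(1-c)\rho\bigr]^N\Bigr\}.
\tag{4}
$$

*Proof.* Since $K$ is binomial, $\mathbb E[\rho^{N-K+1}]=\rho\,[c+(1-c)\rho]^N$. By (1), $n=N-K+1$ unless $K=0$. Correcting that term adds $(1-c)^N(\rho^N-\rho^{N+1})$. Now apply (2). $\square$

With independent clues, the formula reads $V_N(0)=1-(1-N/M)\rho^N$. In the sixteen-box instance this is
$$
V_8(0)=1-\frac12\Bigl(\frac{64}{75}\Bigr)^8\approx0.859421.
$$

The portfolio limit in Proposition 4 of Nakajima (2026a) also follows, with no occupancy asymptotics. Fix $r=p/q>1$, so that $\rho=M/(M-1+r)$, and let $M\to\infty$ with $N/M\to\alpha\in(0,1)$. Then $\rho^N\to e^{-\alpha(r-1)}$, and
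$$
V_N(0)\longrightarrow1-(1-\alpha)e^{-\alpha(r-1)}.
$$

## 5. Formal lineage

**Shared discovery.** Nakajima (2026a) identifies the optimal rule, which keeps every reported box and fills the spare slots. That paper also derives private discovery from the channel count and conditions on the number of copiers. We keep these ideas, although the proof invokes none of that paper's results. What changes is how the rule is shown to be optimal and how it is evaluated. A sequel (Nakajima, 2026b) studies incremental sharing and other signal structures. Its enumerated value $V_3=25/27$, for independent clues with $M=4$, $N=3$, and $p=1/2$, agrees with (4).

**Truth-or-noise signals.** Signals that either reveal the state or are drawn independently of it are standard in information economics (Lewis and Sappington, 1994). In probability the same splitting is Doeblin's minorization, and $\rho$ is the Doeblin coefficient of one clue. Makur and Singh (2023, Theorem 1) express the smallest attainable probability of naming a uniform input through the Doeblin coefficient of the channel. This is an analogue of (2) for a planner who leaves exactly one box closed. Balle et al. (2019) use the splitting to analyze shuffled randomized response. The coupling through the variables $U_i$ is the usual monotone coupling of Bernoulli trials.

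## 6. Limitations and extensions

Equations (2) and (3) do not use the particular copying process. They hold, with the same proof, for any random assignment of searchers to the sources that is independent of the target and of the source values. Several common cues and correlated copying decisions are therefore allowed. Under the parameter assumptions of Theorem 1, the gain depends on the assignment only through the law of $n$, and it weakly rises when $n$ falls in the usual stochastic order.

The argument does use the uniform prior and the symmetric errors, as the original does. It also needs a budget large enough to open every reported box, so it does not give the planner's value for budgets below $N$.

## 7. Conclusion

If some source in use tells the truth, both protocols find the target. If none does, both search blindly, and the planner gains only by opening more distinct boxes. Copying makes the second case at least as likely and leaves private search with fewer distinct boxes when it occurs. These two effects are the two factors in (3).

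## Appendix. Numerical comparison

The table evaluates (4) at $M=16$, $N=8$, $p=0.20$, next to the enumerated planner values in Nakajima (2026a). No proof depends on it.

| $c$ | $0$ | $0.50$ | $0.70$ | $0.80$ | $0.90$ | $0.95$ |
|---|---|---|---|---|---|---|
| Formula (4) | 0.8594 | 0.7679 | 0.7023 | 0.6638 | 0.6209 | 0.5977 |
| Reported enumeration | 0.859 | 0.768 | 0.702 | 0.664 | 0.621 | 0.598 |
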